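\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{A Safeguarded Hyperbolic Smoothing Algorithm with Near-Optimal
Evaluation Complexity for Finite Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
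\maketitle

\begin{abstract}
This paper determines the exponent of the dimension-free first-order complexity of minimizing the maximum of a fixed number $m$ of nonconvex functions with Lipschitz gradients and Hessians. Zhao proved that a preconditioned hyperbolic smoothing modified L-BFGS continuation has Clarke-stationary accumulation points. We add a deterministic safeguard to this continuation and show that it then reaches an $\eps$-stationary point of the original nonsmooth problem within $O(\eps^{-7/4}\log^{m+5}(1/\eps))$ evaluations of the components and their gradients. The bound is independent of the number of variables and requires no convexity, strict complementarity, or independence of the active gradients. It improves the $O(\eps^{-2})$ bound of first-order composite methods, and it is optimal up to the logarithmic factor. For every $\delta\in(0,1]$, a second parameter choice gives $m^{O(1/\delta)}\eps^{-7/4-\delta}$ evaluations, which is polynomial in $m$. The results count evaluations, not the arithmetic spent on auxiliary problems.
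\end{abstract}

\noindent\textbf{Keywords:} finite minimax problem; nonconvex optimization; hyperbolic smoothing; negative curvature; evaluation complexity.

\section{Introduction}

We study the finite minimax problem
\begin{equation}\label{eq:minimax}
\min_{x\in\R^n}f(x),\qquad f(x):=\max_{1\le i\le m}f_i(x),
\end{equation}
with $m\ge2$ smooth, possibly nonconvex components. With $\mathcal S$ denoting the unit simplex of $\R^m$, stationarity is measured by the Karush--Kuhn--Tucker residual
\begin{equation}\label{eq:chi}
\chi(x):=\min_{\lambda\in\mathcal S}\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|+\sum_i\lambda_i\big(f(x)-f_i(x)\big)\Big\}.
\end{equation}
An \emph{evaluation} returns all $f_i$ and all $\nabla f_i$ at one point. We seek bounds, independent of $n$, on the number of evaluations needed to reach $\chi(x)\le\eps$.

Two groups of methods are relevant. The first replaces $f$ by a smooth approximation, such as the hyperbolic smoothing of Bagirov et al.~\cite{Bagirov}. Zhao~\cite{Zhao} combined this approximation with a preconditioner and negative-curvature corrections in a modified L-BFGS method, HMLBFGS. The global theorem of that paper shows that accumulation points are Clarke stationary when the smoothing parameter $\tau$ and the inner tolerances vanish. Its rates concern a fixed $\tau$. The subsequent papers~\cite{ZhaoD,ZhaoCG} obtain step lengths that are uniform in $\tau$. Their iteration bounds have order $\tau^{-1}\eps^{-2}$, which is $\eps^{-3}$ when $\tau$ has order $\eps$.

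The second group keeps the maximum in the subproblem. Cartis, Gould and Toint~\cite{CGT11} reach $\chi\le\eps$ in $O(\eps^{-2})$ evaluations. The prox-linear method has the same order for a stronger stationarity measure~\cite{DP}. To our knowledge, $\eps^{-2}$ is the best published dimension-free first-order rate for \eqref{eq:minimax} in the absence of a regularity condition on the active gradients. With exact Hessians the order becomes $\eps^{-3/2}$~\cite{CGT20}, but forming Hessians by differences costs a factor $n$. The barrier method of Hinder and Ye~\cite{HY} for nonconvex constraints also uses full Hessians.

More is known for a single smooth function. If its Hessian is Lipschitz, $O(\eps^{-7/4})$ gradients suffice~\cite{CDHS17,LiLin}, and this order is optimal~\cite{Zhou,ZhangEtAl}. Comparable bounds on Hessian--vector products hold for bound and conic constraints~\cite{OW,HeLu}. The recent framework~\cite{LUR} transfers unconstrained rates to inequality-constrained problems, using linear systems built from a Jacobian of selected constraints. On the other hand, for general constraints and regularizers accessed through an oracle, the $\eps^{-2}$ barrier persists under higher-order smoothness~\cite{Barrier}.

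This leads to the question addressed here: can the smooth exponent $7/4$ be attained for \eqref{eq:minimax}, however degenerate the switching surfaces are? In the smooth case one works in a ball of radius about $\sqrt\eps$ and spends about $\eps^{-1/4}$ gradients to gain $\eps^{3/2}$. For a maximum, a step that gains $\eps^{3/2}$ for one convex combination of the components may raise another combination by order $\eps$ through curvature alone. One therefore needs a step that is good for a whole family of indefinite quadratics, at nearly the cost of treating one of them. We make three contributions.

\begin{enumerate}[label=(\arabic*)]
\item A preconditioner built from the squared hyperbolic weights reduces each iteration to a problem about an affine family of quadratics. Either all members must be decreased at once, or an almost stationary point of one member must be found.
\item This problem is solved with $\sqrt\Lambda$ matrix--vector products, up to logarithmic factors for fixed $m$, where $\Lambda$ bounds the Hessians (Theorem~\ref{thm:core}). Negative curvature is used to exclude multipliers, and it is converted into a step only at the end.
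\item With this procedure as a safeguard, the continuation of~\cite{Zhao} keeps its Clarke-stationarity property and needs $O(\eps^{-7/4}\log^{m+5}(1/\eps))$ evaluations over all smoothing layers together. Every exponent above $7/4$ is attained with polynomial dependence on $m$ (Theorem~\ref{thm:main}).
\end{enumerate}

We assume Lipschitz Hessians, which the global theorem of~\cite{Zhao} does not. With Lipschitz gradients alone, the order $\eps^{-2}$ cannot be improved even for smooth $f$~\cite{CDHS20}.

Section~\ref{sec:prelim} collects notation and known facts, and Section~\ref{sec:smooth} describes the smoothing. Section~\ref{sec:prec} introduces the preconditioner. The negative-curvature correction and the subspace procedure are developed in Sections~\ref{sec:neg} and~\ref{sec:sub}. Section~\ref{sec:alg} states the complete algorithm, Section~\ref{sec:conv} proves its convergence and complexity, and Section~\ref{sec:concl} lists open questions.

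\section{Preliminaries}\label{sec:prelim}

This section states the standing assumption and two tools used later. Norms are Euclidean unless indicated, $\norm s_P^2:=s^TPs$, and $\ii$ is the imaginary unit. For a subspace $V\subseteq\R^n$ we write $V_\C:=V+\ii V$. From now on, constants in $O(\cdot)$ are absolute and those in $O_m(\cdot)$ depend only on $m$.

The function $\chi$ is continuous. It vanishes exactly when $0\in\partial f(x)=\co\{\nabla f_i(x):f_i(x)=f(x)\}$, that is, at Clarke-stationary points. By the minimax theorem,
\[
\chi(x)=f(x)-\min_{\norm s\le1}\max_i\{f_i(x)+\nabla f_i(x)^Ts\},
\]
which is the criticality measure of~\cite{CGT11}.

\begin{assumption}\label{ass}
Each $f_i$ is twice continuously differentiable, and $\Delta:=f(x_0)+1-\inf f<\infty$. For all $i$, all $x\in\mathcal L:=\{x:f(x)\le f(x_0)+1\}$ and all $\norm s\le1$,
\[
\norm{\nabla f_i(x)}\le G,\qquad \norm{\nabla^2f_i(x+s)}\le L,\qquad
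\norm{\nabla^2f_i(x+s)-\nabla^2f_i(x)}\le M\norm s .
\]
\end{assumption}

Such constants exist whenever $\mathcal L$ is compact and the Hessians are locally Lipschitz. We put $\Theta:=1+G+L+M$.

For a symmetric matrix $A$, let $\ind(A;V)$ be the number of negative eigenvalues of its compression to $V$. Equivalently, it is the least codimension in $V$ of a subspace on which the form $u^TAu$ is nonnegative. The index increases with $V$ and decreases with $A$ in the Loewner order. Intersecting subspaces shows that it is subadditive in $A$.

\begin{proposition}[{\cite[Section~5]{LV}}]\label{prop:LV}
Linear images of log-concave distributions are log-concave. If $X$ is a real log-concave random variable with mean $0$ and variance $1$, then its density is at most $1$, $\mathbb P(X\ge0)\ge1/e$, and $\mathbb P(|X|>u)\le e^{1-u}$ for $u\ge0$.
\end{proposition}

Part (i) of the next lemma is a standard variant of Gr\"unbaum's inequality~\cite{Grunbaum}.

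\begin{lemma}\label{lem:logconcave}
Let $\zeta\in\R^k$ have a log-concave density with mean $\bar\zeta$ and covariance $\Sigma$, and put
\begin{equation}\label{eq:ellipsoid}
\mathcal E:=\{\bar\zeta+\Sigma^{1/2}w:\norm w\le1/5\}.
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $C$ is closed and convex and $\mathcal E\not\subseteq C$, then $\mathbb P(\zeta\in C)\le5/6$.
\item If $\|\Sigma^{1/2}c\|\le1/2$, then $\log\mathbb E\exp\big(c^T(\zeta-\bar\zeta)\big)\le6\|\Sigma^{1/2}c\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $c\ne0$ put $\varsigma=\|\Sigma^{1/2}c\|$ and $X=c^T(\zeta-\bar\zeta)/\varsigma$. In (i), separating a point of $\mathcal E$ from $C$ gives a $c$ with $X\le1/5$ on $C$. Moreover $\mathbb P(X>1/5)\ge1/e-1/5>1/6$. In (ii), the tail bound gives $\mathbb E|X|^j\le e\,j!$. Hence $\mathbb Ee^{\varsigma X}\le1+e\sum_{j\ge2}\varsigma^j\le1+6\varsigma^2$.
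\end{proof}

\section{Hyperbolic Smoothing}\label{sec:smooth}

We use the smoothing model of~\cite{Bagirov,Zhao} and minimize over its auxiliary variable. For $\tau>0$ let
\[
\phi_\tau(r):=\frac{r+\sqrt{r^2+\tau^2}}2,\qquad
\Phi_\tau(x,t):=t+\sum_i\phi_\tau(f_i(x)-t),\qquad
\psi_\tau(x):=\min_t\Phi_\tau(x,t).
\]
As $t$ runs over $\R$, the derivative $\partial_t\Phi_\tau$ increases strictly from $1-m<0$ to $1$. So there is a unique minimizer $t_\tau(x)$, determined by the values $f_i(x)$. At a given $x$ we write
\[
r_i:=f_i(x)-t_\tau(x),\qquad \omega_i:=\sqrt{r_i^2+\tau^2},\qquad
a_i:=\phi_\tau'(r_i)=\frac{\omega_i+r_i}{2\omega_i}\in(0,1).
\]

\begin{proposition}\label{prop:weights}
The vector $a$ belongs to $\mathcal S$, and
\begin{equation}\label{eq:weights}
a_i(1-a_i)=\frac{\tau^2}{4\omega_i^2},\qquad
\phi_\tau''(r_i)=\frac{\tau^2}{2\omega_i^3}\le\frac{2a_i}{\omega_i},\qquad
\sum_i\frac1{\omega_i^2}\le\frac4{\tau^2},\qquad
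\sum_i\frac{\tau^2}{2\omega_i}\le\sqrt m\,\tau .
\end{equation}
Moreover, $\psi_\tau$ is nondecreasing in $\tau$, and $f\le\psi_\tau\le f+\sqrt m\,\tau$.
\end{proposition}

\begin{proof}
Optimality in $t$ gives $\sum_ia_i=1$. The first identity in \eqref{eq:weights} is a direct calculation. It implies the second and third relations, and the fourth follows by the Cauchy--Schwarz inequality. Since $\phi_\tau(r)$ increases with $\tau$ and exceeds $\max\{0,r\}$, we obtain the monotonicity and $\psi_\tau\ge f$. Finally, $\phi_\tau(r_i)=a_ir_i+\tau^2/(2\omega_i)$, so $\psi_\tau(x)=\sum_ia_if_i(x)+\sum_i\tau^2/(2\omega_i)$.
\end{proof}

\section{Hyperbolic Ellipsoid Preconditioner}\label{sec:prec}

The preconditioner of~\cite{Zhao} weights the $i$th gradient by $\omega_i^{-1}$. We use the weights $\omega_i^{-2}$, in analogy with Dikin's ellipsoid~\cite{Dikin}, so that a unit step changes each residual by a small fraction of $\omega_i$.

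Fix $x\in\mathcal L$, $\eps>0$ and $\rho\in(0,1]$ such that
\begin{equation}\label{eq:radius}
10L\rho^2\le\tau,\qquad 8000\,\eps G\rho^2\le\tau^2,\qquad 2M\rho^2\le\eps .
\end{equation}
Put $q_i:=\nabla f_i(x)-\sum_ja_j\nabla f_j(x)$, so that $\norm{q_i}\le2G$, and define
\begin{equation}\label{eq:P}
P:=\rho^{-2}I+100\sum_i\omega_i^{-2}q_iq_i^T .
\end{equation}
For $\nu\in\mathcal B:=[-1,1]^m$ let
\[
\lambda_i(\nu):=a_i\Big(1+\frac25\Big(\nu_i-\sum_ja_j\nu_j\Big)\Big).
\]
This map is affine, takes values in $\mathcal S$, and satisfies $a_i/5\le\lambda_i(\nu)\le9a_i/5$. Given symmetric matrices $B_i$ with $\norm{B_i-\nabla^2f_i(x)}\le M\rho$, define the models
\[
\mu_i(s):=\nabla f_i(x)^Ts+\tfrac12s^TB_is .
\]

For a step with $\norm s_P\le1$, write $u_i:=f_i(x+s)-f_i(x)$, $\bar u:=\sum_ja_ju_j$ and $v_i:=u_i-\bar u$. Then $\norm s\le\rho$, $|q_i^Ts|\le\omega_i/10$ and $\omega_i\ge\tau$. Taylor's theorem and \eqref{eq:radius} give
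\begin{equation}\label{eq:taylor}
|v_i|\le|q_i^Ts|+L\rho^2\le\frac{\omega_i}5,\qquad
|u_i-\mu_i(s)|\le M\rho^3,\qquad
\norm{\nabla f_i(x+s)-\nabla\mu_i(s)}\le\eps .
\end{equation}

\begin{lemma}[Majorization]\label{lem:major}
If $\norm s_P\le1$, then
\[
\psi_\tau(x+s)\le\psi_\tau(x)+\max_{\nu\in\mathcal B}\sum_i\lambda_i(\nu)\mu_i(s)+M\rho^3 .
\]
\end{lemma}

\begin{proof}
For $r$ between $r_i$ and $r_i+v_i$ we have $\sqrt{r^2+\tau^2}\ge4\omega_i/5$. Hence $\phi_\tau''(r)\le(5/4)^3\phi_\tau''(r_i)\le4a_i/\omega_i$, and
\[
\phi_\tau(r_i+v_i)\le\phi_\tau(r_i)+a_iv_i+\frac{2a_i}{\omega_i}v_i^2
\le\phi_\tau(r_i)+a_iv_i+\frac25a_i|v_i| .
\]
Since $\sum_ia_iv_i=0$, summation gives
\[
\Phi_\tau(x+s,t_\tau(x)+\bar u)-\psi_\tau(x)\le\bar u+\frac25\sum_ia_i|v_i|
=\max_{\nu\in\mathcal B}\sum_i\lambda_i(\nu)u_i .
\]
The second estimate in \eqref{eq:taylor} completes the proof.
\end{proof}

\begin{lemma}[Stationarity transfer]\label{lem:transfer}
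If $\norm s_P\le1$ and $\norm{\sum_i\lambda_i(\nu)\nabla\mu_i(s)}_{P^{-1}}\le\eps\rho$ for some $\nu\in\mathcal B$, then $\chi(x+s)\le6\eps+2\sqrt m\,\tau$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(\nu)$. There is a $y$ with $\norm y_P\le1$ such that
\[
\sum_i\lambda_i\nabla\mu_i(s)=\eps\rho Py=\frac\eps\rho y+\sum_i\eta_iq_i,\qquad
\eta_i:=\frac{100\,\eps\rho\,q_i^Ty}{\omega_i^2}.
\]
By \eqref{eq:weights}, \eqref{eq:radius} and the Cauchy--Schwarz inequality,
\[
|\eta_i|\le\frac{200\eps G\rho^2}{\omega_i^2}\le\frac{\tau^2}{40\omega_i^2}\le\frac{a_i}{10},\qquad
\norm\eta_1\le\eps\rho\Big(\sum_i\frac{100}{\omega_i^2}\Big)^{1/2}\le\frac{20\eps\rho}\tau .
\]
Put $\hat\eta_i=\eta_i-a_i\sum_j\eta_j$. Then $\sum_i\hat\eta_i=0$, $|\hat\eta_i|\le a_i/5$, $\norm{\hat\eta}_1\le40\eps\rho/\tau$, and $\sum_i\eta_iq_i=\sum_i\hat\eta_i\nabla f_i(x)$. Thus $\lambda':=\lambda-\hat\eta$ lies in $\mathcal S$ and satisfies $\lambda_i'\le2a_i$. Furthermore,
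\[
\sum_i\lambda_i'\nabla f_i(x+s)=\sum_i\lambda_i\big(\nabla f_i(x+s)-\nabla\mu_i(s)\big)+\frac\eps\rho y
+\sum_i\hat\eta_i\big(\nabla f_i(x)-\nabla f_i(x+s)\big).
\]
The norm of this vector is at most $\eps+\eps+40\eps L\rho^2/\tau\le6\eps$.

Let $j$ be an active index at $x+s$. By \eqref{eq:taylor},
\[
f(x+s)-f_i(x+s)=(r_j+v_j)-(r_i+v_i)\le(\omega_j+r_j)+(\omega_i-r_i)=2\omega_ja_j+2\omega_i(1-a_i).
\]
Multiplying by $a_i$ and summing over $i\ne j$ gives
\[
\sum_ia_i\big(f(x+s)-f_i(x+s)\big)\le\sum_i2\omega_ia_i(1-a_i)=\sum_i\frac{\tau^2}{2\omega_i}\le\sqrt m\,\tau .
\]
Since $\lambda_i'\le2a_i$, using $\lambda'$ in \eqref{eq:chi} proves the claim.
\end{proof}

\section{A Negative-Curvature Correction for Families of Quadratics}\label{sec:neg}

The two preceding lemmas lead to the following model problem, which occupies this section and the next. Let $Q_i(d)=b_i^Td+\frac12d^TA_id$ for $i=0,\dots,m$, with $A_i$ symmetric, and write
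\[
Q_\nu(d):=Q_0(d)+\sum_{i=1}^m\nu_iQ_i(d)=b(\nu)^Td+\tfrac12d^TA(\nu)d .
\]
We assume, for some $1\le\Lambda\le\Xi$, that
\begin{equation}\label{eq:bounds}
\norm{A(\nu)}\le\Lambda,\qquad\norm{b(\nu)}\le\Xi\qquad(\nu\in\mathcal B).
\end{equation}
The vectors $b_i$ are known. The matrices are accessed through \emph{products} $u\mapsto(A_0u,\dots,A_mu)$.

Put $k:=m+1$, $p:=2k(k+1)$ and $C_0:=\mathcal B\times[0,2\Lambda]\subset\R^k$. If the products are known on a subspace $V$, they determine the set
\[
C(V):=\co\{(\nu,\sigma)\in C_0:\ind(A(\nu)+\sigma I;V)\le2k\}.
\]
Multipliers of bounded index are classical in second-order conditions for degenerate problems~\cite{Arutyunov}. The set $C(V)$ is compact because the index is lower semicontinuous. It contains $\mathcal B\times[\Lambda,2\Lambda]$, and it shrinks as $V$ grows. Carath\'eodory's theorem and subadditivity give
\begin{equation}\label{eq:index}
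\ind(A(\nu)+\sigma I;V)\le p\qquad\text{for all }(\nu,\sigma)\in C(V).
\end{equation}

For $d\in V$ and $\theta>0$ we measure progress by
\begin{equation}\label{eq:Gamma}
\Gamma(V,d,\theta):=\log\Big(\frac1{\vol C_0}\int_{C(V)}\exp\big(Q_\nu(d)-\sigma\theta\big)\,\mathrm d\nu\,\mathrm d\sigma\Big).
\end{equation}
This is a log-partition function of the kind underlying the entropic barrier~\cite{BE}. It ignores multipliers outside $C(V)$, for which $Q_\nu(d)$ may be large. The next result shows that a single correction repairs all of them.

\begin{proposition}[Negative-curvature correction]\label{prop:round}
Let $R\ge1$, $d\in V$, $\norm d\le R$ and $0<\theta\le R^2$. The products on $V$ determine a vector $u\in V$ with $\norm u^2\le2\theta$ and
\[
\max_{\nu\in\mathcal B}Q_\nu(d+u)\le\Gamma(V,d,\theta)+3+k\log(6\Xi R^2).
\]
\end{proposition}

\begin{proof}
Let $U$ consist of the vectors of $V$ orthogonal to $\nabla Q_0(d),\dots,\nabla Q_m(d)$. For $u\in U$ we have $Q_i(d+u)=Q_i(d)+\frac12u^TA_iu$. Let $u$ minimize the smooth function
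\[
Z(u):=Q_0(d+u)+\sum_{i=1}^m\sqrt{Q_i(d+u)^2+m^{-2}}
\]
over $\{u\in U:\frac12\norm u^2\le\theta\}$. Let $\sigma\ge0$ be the multiplier of the ball constraint, and put $\nu_i=Q_i(d+u)/\sqrt{Q_i(d+u)^2+m^{-2}}$. The first-order conditions imply
\begin{equation}\label{eq:kkt}
u^T(A(\nu)+\sigma I)u=0,\qquad\tfrac12\sigma\norm u^2=\sigma\theta .
\end{equation}
If $\sigma>0$, then $u\ne0$, so in all cases $\sigma\le\Lambda$.

Let $y\in U$ be orthogonal to $u,A_1u,\dots,A_mu$. The second derivative of $Z$ along $y$ equals $y^TA(\nu)y$. The second-order necessary condition therefore gives $y^T(A(\nu)+\sigma I)y\ge0$. These $y$ form a subspace of codimension at most $2k$ in $V$, so
\begin{equation}\label{eq:lowindex}
\ind(A(\nu)+\sigma I;V)\le2k .
\end{equation}
Each square root in $Z$ exceeds $\nu_iQ_i(d+u)$ by at most $1/m$. With \eqref{eq:kkt} this yields
\begin{equation}\label{eq:value}
\max_{\nu'\in\mathcal B}Q_{\nu'}(d+u)\le Z(u)\le Q_\nu(d+u)+1=Q_\nu(d)-\sigma\theta+1 .
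\end{equation}

Put $\alpha=1/(6\Xi R^2)$ and consider the box of points $(\nu',\sigma')$ with
\[
\nu'\in(1-\alpha)\nu+\alpha\mathcal B,\qquad \sigma+2\alpha\Lambda\le\sigma'\le\sigma+3\alpha\Lambda .
\]
It lies in $C_0$ and has volume $\frac12\alpha^k\vol C_0$. On it $A(\nu')+\sigma'I\succeq A(\nu)+\sigma I$, so by \eqref{eq:lowindex} the box lies in $C(V)$. Also $|Q_{\nu'}(d)-Q_\nu(d)|\le3\alpha\Xi R^2=\frac12$ and $(\sigma'-\sigma)\theta\le\frac12$. Restricting the integral in \eqref{eq:Gamma} to the box gives
\[
\Gamma(V,d,\theta)\ge Q_\nu(d)-\sigma\theta-1-\log2-k\log(6\Xi R^2).
\]
Together with \eqref{eq:value}, this proves the proposition.
\end{proof}

\section{Subspace Implementation}\label{sec:sub}

We now show that few products suffice either to decrease $\Gamma$ or to find an almost stationary point. Fix a parameter $\kappa\in(0,1/2]$ and put $\gamma:=\kappa/(100\sqrt k)$. Let $R$ be the least positive integer with
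\begin{equation}\label{eq:R}
R\gamma^2\ge4+k\log(6\Xi R^2),
\end{equation}
and put $\xi:=1/(6\Xi R)$. Let $\ell$ and $K$ be the least positive integers with
\begin{equation}\label{eq:lK}
\kappa^\ell\le\frac{\xi^3}8,\qquad
2\Xi R\,(2\Lambda)^p\le\frac{\xi^2}8\sinh\frac{K-p}{2\sqrt\Lambda}.
\end{equation}
Finally, put $N:=\binom{k+\ell}k$ and $D:=32k^4N$. These quantities satisfy
\begin{equation}\label{eq:orders}
R=O\Big(\frac{k^2}{\kappa^2}\log\frac{k\Xi}\kappa\Big),\qquad
\ell\le1+\frac{3\log(12\Xi R)}{\log(1/\kappa)},\qquad
K=O\big(k^2\sqrt\Lambda\log(\Xi R)\big).
\end{equation}

\subsection{Shifted systems with few negative eigenvalues}

The first lemma treats the negative eigenvalues as outliers, a device familiar from the analysis of conjugate gradients~\cite{AL}. Write $\mathcal K(A,\beta):=\operatorname{span}\{\beta,A\beta,\dots,A^K\beta\}$.

\begin{lemma}\label{lem:krylov}
Let $A$ be symmetric, $\norm A\le\Lambda$, $\norm\beta\le2\Xi R$ and $\mathcal K=\mathcal K(A,\beta)$. If $\ind(A+I;\mathcal K)\le p$, then some $y\in\mathcal K_\C$ satisfies $\norm{(A-\ii I)y-\beta}\le\xi^2/8$.
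\end{lemma}

\begin{proof}
Let $A_{\mathcal K}$ be the compression of $A$ to $\mathcal K$. Then $\pi(A)\beta=\pi(A_{\mathcal K})\beta$ for every polynomial $\pi$ of degree at most $K$. Let $\lambda_1,\dots,\lambda_{p'}$, with $p'\le p$, be the eigenvalues of $A_{\mathcal K}$ below $-1$. The function $c(\lambda)=(2\lambda+1-\Lambda)/(\Lambda+1)$ maps $[-1,\Lambda]$ onto $[-1,1]$. With the Chebyshev polynomial $\mathsf T_{K-p}$, define
\[
\pi(\lambda):=\frac{\mathsf T_{K-p}(c(\lambda))}{\mathsf T_{K-p}(c(\ii))}\prod_{j=1}^{p'}\frac{\lambda-\lambda_j}{\ii-\lambda_j}.
\]
Write $c(\ii)=\cosh(\alpha+\ii\alpha')$ with $\alpha\ge0$. Then
\[
\cosh\alpha=\frac{|c(\ii)+1|+|c(\ii)-1|}2\ge\frac{\sqrt2+\Lambda}{1+\Lambda}\ge1+\frac1{5\Lambda},
\]
so $\alpha\ge1/(2\sqrt\Lambda)$. Also $|\mathsf T_{K-p}(c(\ii))|\ge\sinh((K-p)\alpha)$. The polynomial $\pi$ vanishes at each $\lambda_j$, and each linear factor has modulus at most $2\Lambda$ on $[-1,\Lambda]$. Hence \eqref{eq:lK} gives $\norm{\pi(A)\beta}\le\xi^2/8$. Since $\pi(\ii)=1$, we can write $1-\pi(\lambda)=(\lambda-\ii)\pi_1(\lambda)$ and take $y=\pi_1(A)\beta$.
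\end{proof}

The second lemma shows that, well inside a region of bounded index, the solutions of all the shifted systems lie near one space of small dimension. After removing the negative directions, we use a power series in the parameters, as is done for parametric elliptic equations~\cite{CD}.

\begin{lemma}\label{lem:width}
Let the symmetric matrix $\hat A(w)$ and the vector $\hat\beta(w)$ be affine in $w\in\R^k$. Suppose that, whenever $\norm w\le1/5$,
\[
\|\hat A(w)\|\le\Lambda,\qquad\|\hat\beta(w)\|\le2\Xi R,\qquad\ind(\hat A(w)+I;V)\le p .
\]
Then there is a subspace $Y\subseteq\R^n$ with $\dim Y\le D$ and the following property. If $\norm w\le14\gamma$, $y\in V_\C$, $\norm y\ge1$ and $\|(\hat A(w)-\ii I)y-\hat\beta(w)\|\le\xi^2/8$, then $\dist(\operatorname{Im}y,Y)\le\xi^2\norm y/4$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_k$ be the coordinate vectors. There is an orthogonal splitting $V=V'\oplus V''$ with $\dim V''\le2kp$ such that all $2k$ forms $\hat A(\pm\mathbf e_j/5)+I$ are nonnegative on $V'$. Let $\Pi$ be the orthogonal projection onto $V'$. Write the compression of $\hat A(w)$ to $V'$ as $H(w)=H+\sum_jw_jH_j$, and put $S=(H^2+I)^{1/2}$. On $V'$,
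\[
\pm H_j\preceq5(H+I)\preceq5\sqrt2\,S .
\]
Hence $X(w):=\sum_jw_jS^{-1/2}H_jS^{-1/2}$ satisfies $\norm{X(w)}\le5\sqrt{2k}\cdot14\gamma\le\kappa$ when $\norm w\le14\gamma$. The operator $U=S^{-1/2}(H-\ii I)S^{-1/2}$ is unitary, and $S\succeq I$. Therefore
\[
(H(w)-\ii I)^{-1}=S^{-1/2}\sum_{j\ge0}\big(-U^{-1}X(w)\big)^jU^{-1}S^{-1/2}.
\]
The terms with $j<\ell$ form a polynomial $\Psi(w)$ with at most $N$ operator coefficients. The remaining terms have total norm at most $2\kappa^\ell$.

Let $F$ be the image under $\Pi$ of the span of all vectors $\hat\beta(w)$ and all spaces $\hat A(w)V''$. By affinity, $\dim F\le(k+1)(1+2kp)$. Apply the coefficients of $\Psi$ to a basis of $F$. Let $Y$ be spanned by the real and imaginary parts of the resulting vectors, together with $V''$. Since $k\ge3$,
\[
\dim Y\le2kp+2N(k+1)(1+2kp)\le D .
\]

Now take $w$ and $y$ as in the statement, let $e$ be the residual, and split $y=y'+y''$ along $V'\oplus V''$. Applying $\Pi$ to the equation gives
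\[
(H(w)-\ii I)y'=\varphi+\Pi e,\qquad\varphi:=\Pi\big(\hat\beta(w)-\hat A(w)y''\big)\in F_\C .
\]
Here $\norm\varphi\le3\Xi R\norm y$, and $\norm{(H(w)-\ii I)^{-1}}\le1$ because $H(w)$ is symmetric. Thus
\[
\norm{y'-\Psi(w)\varphi}\le6\Xi R\,\kappa^\ell\norm y+\xi^2/8\le\xi^2\norm y/4 .
\]
The claim follows because $y''+\Psi(w)\varphi\in Y_\C$.
\end{proof}

\subsection{The subspace procedure}

The procedure runs in stages. At the start of a stage, let $\bar\zeta=(\bar\nu,\bar\sigma)$ and $\Sigma$ be the mean and covariance of the log-concave probability density proportional to $\exp(Q_\nu(d)-\sigma\theta)$ on $C(V)$. Let $\mathcal E$ be given by \eqref{eq:ellipsoid}. These objects remain fixed during the stage, even when $V$ grows. Put
\[
z(s):=\Sigma^{1/2}\big(Q_1(d+s)-Q_1(d),\dots,Q_m(d+s)-Q_m(d),0\big)^T .
\]
Trial steps are obtained from the problem
\begin{equation}\label{eq:sub}
\min_{s\in V}\ W(s):=Q_{\bar\nu}(d+s)-Q_{\bar\nu}(d)+7\norm{z(s)}^2+\norm s^2
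\quad\text{subject to}\quad\norm{z(s)}^2+\norm s^2\le\gamma^2 .
\end{equation}

\begin{algorithm}[htbp]
\caption{Common descent or stationarity for a family of quadratics}\label{alg:core}
\begin{algorithmic}[1]
\Require A family $Q_\nu$ satisfying \eqref{eq:bounds}, and $\kappa\in(0,1/2]$
\State $V\gets\{0\}$, $d\gets0$, $\theta\gets1$
\For{stage $=1,\dots,R$}
 \State Compute $\bar\zeta=(\bar\nu,\bar\sigma)$, $\Sigma$ and $\mathcal E$
 \State \textbf{if} $\bar\sigma\ge1/2$, set $\theta\gets\theta+1$ and end the stage \Comment{exit (a)}
 \Loop
  \State Let $s$ solve \eqref{eq:sub}
  \State \textbf{if} the constraint is active, set $d\gets d+s$ and end the stage \Comment{exit (b)}
  \State $(\nu,\sigma)\gets\bar\zeta+14\Sigma^{1/2}z(s)$,\quad $\beta\gets\nabla Q_\nu(d)$
  \State $\mathcal K\gets\mathcal K(A(\nu),\beta)$,\quad $V\gets V+\mathcal K$
  \State \textbf{if} $\mathcal E\not\subseteq C(V)$, end the stage \Comment{exit (c)}
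  \State Let $y$ minimize $\norm{(A(\nu)-\ii I)y-\beta}$ over $\mathcal K_\C$
  \State \textbf{if} $\norm y\le1$, \textbf{return} $d^*=d-\operatorname{Re}y$ and $\nu$, with flag \texttt{stationary}
 \EndLoop
\EndFor
\State \Return $d^*=d+u$, with $u$ from Proposition~\ref{prop:round}, and flag \texttt{descent}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
Algorithm~\ref{alg:core} uses at most
\begin{equation}\label{eq:T}
T:=2DR(K+1)=O\big(k^6NR\sqrt\Lambda\log(\Xi R)\big)
\end{equation}
products and returns $d^*$ with $\norm{d^*}\le R$. If the flag is \textup{\texttt{descent}}, then $\max_{\nu\in\mathcal B}Q_\nu(d^*)\le-1$. If the flag is \textup{\texttt{stationary}}, then $\nu\in\mathcal B$ and $\norm{\nabla Q_\nu(d^*)}\le2$.
\end{theorem}

\begin{proof}
Throughout the run, $d\in V$, $\norm d\le R\gamma$ and $\theta\le R+1$. In particular $\norm{\nabla Q_\nu(d)}\le2\Xi R$ on $\mathcal B$. Since $\gamma\le1/200$ and $R\ge4/\gamma^2$, either output has norm at most $R\gamma+\sqrt{2R+2}\le R$.

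At the start of a stage, $C(V)$ has probability one, so Lemma~\ref{lem:logconcave}(i) gives $\mathcal E\subseteq C(V)\subseteq C_0$. Thus $\sigma\ge0$ on $\mathcal E$, and by symmetry $\sigma\le2\bar\sigma$ there. If the loop is entered, then $\sigma\le1$ on $\mathcal E$. By \eqref{eq:index}, as long as $\mathcal E\subseteq C(V)$,
\begin{equation}\label{eq:poor}
\ind(A(\nu)+I;V)\le p\qquad\text{for all }(\nu,\sigma)\in\mathcal E .
\end{equation}
The point $(\nu,\sigma)$ chosen in the loop belongs to $\mathcal E$, because $14\norm{z(s)}\le14\gamma<1/5$.

\emph{Step 1: the stationary output.} Suppose a pass of the loop computes $y=y_1+\ii y_2$, and write $A=A(\nu)$. By \eqref{eq:poor} and Lemma~\ref{lem:krylov}, the residual $e=e_1+\ii e_2$ satisfies
\begin{equation}\label{eq:reim}
Ay_1+y_2=\beta+e_1,\qquad Ay_2-y_1=e_2,\qquad\norm e\le\xi^2/8\le1/4 .
\end{equation}
If $\norm y\le1$, then $\nabla Q_\nu(d-y_1)=\beta-Ay_1=y_2-e_1$ has norm at most $2$.

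\emph{Step 2: a pass that does not end the loop finds a new direction.} In such a pass the constraint in \eqref{eq:sub} is inactive and $\norm y>1$. Let $V_-$ be the subspace at the start of the pass. By the choice of $\nu$,
\[
g:=\nabla W(s)=\nabla Q_\nu(d+s)+2s=\beta+(A+2I)s .
\]
This vector is orthogonal to $V_-$, and $\norm g\le3\Xi R$. By \eqref{eq:reim},
\begin{align*}
y_2^Tg&=\norm y^2+e_2^Ty_1-e_1^Ty_2+(y_1+e_2+2y_2)^Ts\\
&\ge\norm y^2-\tfrac14\norm y-4\gamma\norm y\ \ge\ \tfrac12\norm y .
\end{align*}
Hence the vector $v:=y_2/\norm y$, which lies in the enlarged $V$, satisfies
\begin{equation}\label{eq:new}
\norm v\le1,\qquad\dist(v,V_-)\ge\frac{v^Tg}{\norm g}\ge\xi .
\end{equation}

\emph{Step 3: a stage has at most $2D$ passes.} We use a determinant argument from the theory of greedy reduced bases~\cite{DPW}. Suppose that none of the first $2D$ passes ends the loop. Let $J$ be the matrix whose columns are the $2D$ vectors $v$ from Step~2. By \eqref{eq:new}, each column is at distance at least $\xi$ from the span of the earlier ones. So the product of the $2D$ singular values of $J$ is at least $\xi^{2D}$.

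Apply Lemma~\ref{lem:width} to the subspace $V$ after these passes, with $\hat A(w)=A(\nu)$ and $\hat\beta(w)=\nabla Q_\nu(d)$ for $(\nu,\sigma)=\bar\zeta+\Sigma^{1/2}w$. Its hypotheses hold by \eqref{eq:poor}. It follows that every column of $J$ is within $\xi^2/4$ of one subspace of dimension at most $D$. By the Eckart--Young theorem, the squares of the $D$ smallest singular values sum to at most $2D(\xi^2/4)^2$. The squares of the $D$ largest sum to at most $2D$. By the arithmetic--geometric mean inequality, the product of all singular values is at most
\[
2^{D/2}\cdot2^{D/2}(\xi^2/4)^D=(\xi^2/2)^D<\xi^{2D},
\]
a contradiction. Each pass needs at most $K+1$ products, namely those on a basis of $\mathcal K$. All other operations use only products on $V$. This proves \eqref{eq:T}.

\emph{Step 4: each completed stage lowers $\Gamma$ by at least $\gamma^2$.} Probabilities refer to the density at the start of the stage. Enlarging $V$ cannot increase $\Gamma$.

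At exit (a), $\mathbb P(\sigma\ge1/2)\ge1/e$ by Proposition~\ref{prop:LV}. The integral in \eqref{eq:Gamma} is therefore multiplied by $\mathbb Ee^{-\sigma}\le1-(1-e^{-1/2})/e<6/7$. At exit (c), it is multiplied by at most $5/6$, by Lemma~\ref{lem:logconcave}(i). In both cases $\Gamma$ drops by more than $1/7\ge\gamma^2$.

At exit (b), Lemma~\ref{lem:logconcave}(ii) and $W(s)\le W(0)=0$ bound the change in $\Gamma$ by
\[
\log\mathbb E\exp\big(Q_\nu(d+s)-Q_\nu(d)\big)\le Q_{\bar\nu}(d+s)-Q_{\bar\nu}(d)+6\norm{z(s)}^2=W(s)-\gamma^2\le-\gamma^2 .
\]

Initially $\Gamma\le0$, so $\Gamma\le-R\gamma^2$ after $R$ stages. Proposition~\ref{prop:round} and \eqref{eq:R} then give $\max_{\nu\in\mathcal B}Q_\nu(d+u)\le-1$.
\end{proof}

\section{Safeguarded HMLBFGS Algorithm}\label{sec:alg}

Before stating the method, we explain how products are obtained from gradients. Raw secant vectors need not be consistent with any symmetric matrix. We therefore correct them, following an idea of Schnabel~\cite{Schnabel}.

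\begin{lemma}[Symmetric secant correction]\label{lem:secant}
Let $x\in\mathcal L$, $\rho\in(0,1]$ and $h=\rho/\sqrt{T+1}$. Let $u_1,\dots,u_r$ be orthonormal, with $r\le T+1$. For a component $f_i$, put
\[
y_j:=\frac{\nabla f_i(x+hu_j)-\nabla f_i(x)}h,\qquad
\tilde y_j:=y_j+\sum_{l<j}\big(u_j^Ty_l-u_l^Ty_j\big)u_l .
\]
There is a symmetric $B_i$ with $B_iu_j=\tilde y_j$ for all $j\le r$ and $\norm{B_i-\nabla^2f_i(x)}\le M\rho$.
\end{lemma}

\begin{proof}
The errors $e_j=y_j-\nabla^2f_i(x)u_j$ have norm at most $Mh/2$. Complete the $u_j$ to an orthonormal basis. In this basis, let $B_i-\nabla^2f_i(x)$ be the symmetric matrix whose $(l,j)$ entry, for $l\ge j$, is $u_l^Te_j$ if $j\le r$ and $0$ otherwise. For $j\le r$, the number $u_l^TB_iu_j$ then equals $u_l^Ty_j$ if $l\ge j$ and $u_j^Ty_l$ if $l<j$. Hence $B_iu_j=\tilde y_j$. The squared Frobenius norm of the difference is at most $2\sum_j\norm{e_j}^2\le M^2\rho^2$.
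\end{proof}

To supply $B_1v,\dots,B_mv$ for a vector $v$, we orthogonalize $v$ against the stored $u_j$, append the new direction if there is one, and combine the vectors $\tilde y_j$ linearly. This costs at most one evaluation.

For an accuracy $\eps\in(0,1]$ and a parameter $\kappa$, put $\Xi:=2\Theta/\eps$, take $R$ from \eqref{eq:R}, and set
\begin{equation}\label{eq:param}
\tau:=\frac\eps{\sqrt m},\qquad\rho:=\Big(\frac\eps{8000\,mR\Theta}\Big)^{1/2},\qquad
\Lambda:=1+\frac{L\rho}\eps,\qquad E:=\frac{\eps\rho}{2R}.
\end{equation}
These values satisfy $\rho\le1$, the conditions \eqref{eq:radius}, $\Lambda\le\Xi$, and $M\rho^3\le E/2$. At a point $x\in\mathcal L$, the safeguard applies Algorithm~\ref{alg:core} to the preconditioned family
\begin{equation}\label{eq:family}
Q_\nu(d):=\frac1E\sum_i\lambda_i(\nu)\,\mu_i\big(R^{-1}P^{-1/2}d\big).
\end{equation}

Algorithm~\ref{alg:main} first tries an HMLBFGS step of~\cite{Zhao}, with any of its three corrections and with the number of backtracking trials capped by an absolute constant. The safeguard is called when this step gains too little.

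\begin{algorithm}[htbp]
\caption{Safeguarded HMLBFGS with geometric continuation}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$, the constants $G,L,M$, and a rule $\eps\mapsto\kappa\in(0,1/2]$
\State $x\gets x_0$
\For{$j=0,1,2,\dots$}
 \State $\eps\gets2^{-j}$; set the parameters \eqref{eq:param}; clear the L-BFGS memory
 \Loop
  \State Try one HMLBFGS step for $\Phi_\tau$ from $(x,t_\tau(x))$
  \If{it yields a point $(\hat x,\hat t)$ with $\psi_\tau(\hat x)\le\psi_\tau(x)-E/2$}
   \State $x\gets\hat x$
  \Else
   \State Run Algorithm~\ref{alg:core} on \eqref{eq:family}, with products from Lemma~\ref{lem:secant}
   \State $s\gets R^{-1}P^{-1/2}d^*$
   \State \textbf{if} the flag is \texttt{descent}, set $x\gets x+s$
   \State \textbf{otherwise} output $\bar x_j:=x+s$, keep $x$ unchanged, and end the layer
  \EndIf
 \EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Properties}\label{sec:conv}

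We first bound the cost of one layer and then sum over the continuation. Put
\[
\mathcal N(\eps):=\Delta\big(L^{1/2}\Theta^{1/4}\eps^{-7/4}+\Theta^{1/2}\eps^{-3/2}\big).
\]

\begin{lemma}[Fixed-layer complexity]\label{lem:layer}
Under Assumption~\ref{ass}, the layer with $\eps=2^{-j}$ ends after
\begin{equation}\label{eq:layer}
O\big(m^7R^{5/2}N\log(\Xi R)\,\mathcal N(\eps)\big)
\end{equation}
evaluations, and its output satisfies $\chi(\bar x_j)\le8\eps$.
\end{lemma}

\begin{proof}
Consider a call of the safeguard at a point $x\in\mathcal L$. For any symmetric $B_i$ with $\norm{B_i-\nabla^2f_i(x)}\le M\rho$, the bound $\|P^{-1/2}\|\le\rho$ shows that the family \eqref{eq:family} satisfies
\[
\norm{b(\nu)}\le\frac{G\rho}{ER}=\frac{2G}\eps\le\Xi,\qquad
\norm{A(\nu)}\le\frac{(L+M\rho)\rho^2}{ER^2}=\frac{2(L\rho+M\rho^2)}{\eps R}\le\Lambda .
\]
By Lemma~\ref{lem:secant}, the answers to the first $T+1$ or fewer product requests are the exact products of one such choice of matrices. Algorithm~\ref{alg:core} is deterministic once ties are broken by a fixed rule, so its run agrees with the exact run on those matrices. By Theorem~\ref{thm:core} it makes at most $T$ requests, and the conclusions of that theorem hold for those matrices. In particular $\norm s_P=\norm{d^*}/R\le1$.

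If the flag is \texttt{descent}, Lemma~\ref{lem:major} gives
\[
\psi_\tau(x+s)\le\psi_\tau(x)-E+M\rho^3\le\psi_\tau(x)-E/2 .
\]
If the flag is \texttt{stationary}, then $\norm{\sum_i\lambda_i(\nu)\nabla\mu_i(s)}_{P^{-1}}=ER\norm{\nabla Q_\nu(d^*)}\le\eps\rho$. Lemma~\ref{lem:transfer} gives $\chi(x+s)\le8\eps$.

Thus every update of $x$ lowers $\psi_\tau$ by at least $E/2$, and passing to the next layer does not raise it. By Proposition~\ref{prop:weights} and induction, $\inf f\le f(x)\le\psi_\tau(x)\le f(x_0)+1$. So $x$ stays in $\mathcal L$, and the layer has at most $1+2\Delta/E\le5R\Delta/(\eps\rho)$ iterations. Each uses $O(T)$ evaluations. Finally,
\[
\frac{\Delta\sqrt\Lambda}{\eps\rho}\le\frac\Delta{\eps\rho}+\frac{\Delta L^{1/2}}{\eps^{3/2}\rho^{1/2}}=O\big((mR)^{1/2}\mathcal N(\eps)\big),
\]
and \eqref{eq:layer} follows from \eqref{eq:T}.
\end{proof}

\begin{theorem}[Clarke stationarity with near-optimal complexity]\label{thm:main}
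Suppose that Assumption~\ref{ass} holds. The outputs of Algorithm~\ref{alg:main} satisfy $\chi(\bar x_j)\le2^{3-j}$, and each of their accumulation points is Clarke stationary for $f$. For $\eps\in(0,1]$, the total number of evaluations up to the first output with $\chi\le\eps$ obeys the following bounds, for every dimension $n$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With $\kappa=1/2$, it is
\[
O_m\Big(\Delta\big(L^{1/2}\Theta^{1/4}\eps^{-7/4}+\Theta^{1/2}\eps^{-3/2}\big)\log^{m+5}\frac{2\Theta}\eps\Big).
\]
\item Let $\delta\in(0,1]$ and use $\kappa=\frac12(2^{-j}/m)^{\delta/6}$ in layer $j$. Then it is at most
\[
C\,\Delta\,m^{160/\delta}\,\eps^{-7/4-\delta},
\]
where $C$ depends only on $\delta$ and $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertions follow from Lemma~\ref{lem:layer} and the continuity of $\chi$. We next prove (i) and (ii) for the cost of the single layer with $\eps=2^{-j}$.

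In case (i), \eqref{eq:orders} shows that $R$, $\ell$ and $\log(\Xi R)$ are $O_m(\log\Xi)$. Also $N\le(\ell+1)^{m+1}$. Hence \eqref{eq:layer} is $O_m(\mathcal N(\eps)\log^{m+5}\Xi)$.

In case (ii), \eqref{eq:orders} gives $R=O(m^2(m/\eps)^{\delta/3}\log(\Theta m/\eps))$. Consequently,
\[
R^{5/2}\log(\Xi R)\le C_1m^5(m/\eps)^\delta,\qquad12\Xi R\le C_1(m/\eps)^4,
\]
where $C_1\ge1$ depends only on $\delta$ and $\Theta$. Since $\log(1/\kappa)\ge\frac\delta6\log(m/\eps)$, we obtain
\[
\ell\le1+\frac{72}\delta+\frac{18\log C_1}{\delta\log m},\qquad
N\le(k+1)^\ell\le m^{2\ell}\le C_1^{36/\delta}m^{2+144/\delta}.
\]
Substitution into \eqref{eq:layer} gives the bound in (ii), because the exponent of $m$ is at most $15+144/\delta\le160/\delta$.

In both cases the bound for layer $j$ grows by a factor of at least $2^{3/2}$ when $j$ increases by one. The sum over layers is therefore at most twice its last term. For a target $\eps$ it suffices to stop at the first $j$ with $2^{3-j}\le\eps$, and this $j$ satisfies $2^{-j}>\eps/16$.
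\end{proof}

The exponent in Theorem~\ref{thm:main}(i) cannot be lowered. This is an immediate consequence of the smooth lower bound.

\begin{proposition}[Optimality of the exponent]
Fix $m\ge2$, $L,M>0$, $\Delta>1$ and $G\ge\sqrt{2L\Delta}$. There is an absolute constant $c>0$ such that, for all sufficiently small $\eps$, every deterministic method needs at least $c(\Delta-1)L^{1/2}M^{1/4}\eps^{-7/4}$ evaluations to reach $\chi\le\eps$ on some problem \eqref{eq:minimax}, in some dimension, whose constants in Assumption~\ref{ass} are at most $\Delta,G,L,M$.
\end{proposition}

\begin{proof}
The main theorem of Zhou~\cite{Zhou}, with smoothness order two, gives this lower bound for finding $\norm{\nabla F(x)}\le\eps$ from values and gradients, starting at $0$. It holds over the smooth functions $F$, in arbitrary dimension, with $L$-Lipschitz gradient, $M$-Lipschitz Hessian and $F(0)-\inf F\le\Delta-1$. Take $x_0=0$ and $f_1=\dots=f_m=F$. Then $\chi=\norm{\nabla F}$, and on $\mathcal L$ we have $\norm{\nabla F}^2\le2L(F-\inf F)\le2L\Delta\le G^2$.
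\end{proof}

\begin{remark}[Scope of the result]
The rate comes from the safeguard. It is not asserted for unmodified HMLBFGS, and it remains valid if the trial step is omitted or replaced by another step of bounded cost. We count evaluations in exact arithmetic. The auxiliary tasks in Algorithm~\ref{alg:core} require no evaluations, and we do not bound their arithmetic cost. They consist of integrals and inclusion tests in $\R^{m+1}$ and smooth problems on a subspace of dimension at most $T$. The numerical constants are large, and no claim about practical performance is made.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

This paper strengthens the Clarke-stationarity theorem for hyperbolic smoothing continuation to a complexity bound for the original minimax problem. For each fixed number of components with Lipschitz gradients and Hessians, the dimension-free first-order complexity is $\eps^{-7/4}$ up to logarithmic factors, the same as for one smooth function. No regularity of the switching surfaces is needed.

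Three questions remain. The first is whether the exponent $7/4$ can be combined with a polynomial in $m$ and a fixed power of the logarithm; the power $m$ enters only through Lemma~\ref{lem:width}. The second is whether the constants $G$, $L$ and $M$ can be estimated during the run. The third is whether the set $C(V)$ can be replaced by a cheaper approximation suitable for large-scale computation.

\end{document}
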